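# Reliability of Top-Down Recruitment in Linear-Threshold Brain Networks: Exponential Accuracy and How Bottom-Up Feedback Can Break It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical selective recruitment, a slow layer of a linear-threshold network steers the faster layers below it. We ask how well the activity of the top layer determines that of the others when the separation of timescales is finite. We assume bounded trajectories and the stability hypothesis of the framework: the reduced model of each lower layer is globally exponentially stable for all constant inputs. Let $\epsilon$ be the largest ratio of successive time constants. If no layer below the top receives bottom-up input, as in every bilayer network, we prove that any two responses to the same top-layer trajectory eventually agree to within $Ce^{-\alpha/\epsilon}$. No contraction or transversality condition is needed. An example attains this exponential order, so an attracting slow manifold need not exist. Bottom-up feedback between two lower layers can destroy this accuracy. For every $\delta>0$ we construct a three-layer network, with tuned weights independent of $\epsilon$, in which two such responses repeatedly separate by $\epsilon^{1+\delta}$ for all small $\epsilon$. Since a bound of order $\epsilon$ always holds, its exponent is optimal in the worst case.

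## I. Introduction

When attention is directed at a task, slow cortical areas appear to set the activity of faster ones. Nozari and Cortés [1], [2] formalized this picture as hierarchical selective recruitment (HSR). Each layer of their hierarchy is a linear-threshold network that evolves faster than the layer above. Suppose that each lower layer, with the layers beneath it held at equilibrium, is globally exponentially stable (GES) for every constant input. Their recruitment theorem [2, Thm IV.3] then shows that each layer follows an equilibrium prescribed by the layer above. The conclusion concerns finite time intervals and the limit in which the ratios of time constants tend to zero.

At a finite ratio, a lower layer can depart from this equilibrium for two reasons. It lags behind its input, and this lag can be computed from the trajectory of the top layer. It may also carry activity of its own, which no knowledge of the top layer can predict. The second effect decides whether the top layer is in control of the hierarchy, and it limits the accuracy of any description of the lower layers in terms of the top one. We determine its worst-case size under the hypothesis of HSR. The answer depends on where the hierarchy has bottom-up connections.

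### Literature Review

The recruitment theorem of [2] rests on Veliov's nonsmooth version of Tikhonov's theorem [3]. It was extended to thalamocortical networks in [4], again in the singular limit. Its stability hypothesis holds for diagonally stable layers [5], [6], but does not follow from stability of all the linear modes [7].

For smooth systems, Fenichel's theory [8], [9] gives an attracting invariant manifold near a compact, normally attracting family of equilibria. The slow variables then determine the fast ones exactly, after a transient, for any number of timescales. The theory does not apply at a threshold. For continuous piecewise-linear systems with one switching surface, Simpson [10] constructs a forward invariant neighborhood of width $O(\epsilon)$ and notes that the existence of a slow manifold is unclear. Small-scale instabilities are known for discontinuous systems with sliding [11]. Contraction theory gives estimates for all time [12], [13], but it assumes from the outset that responses to a common input converge to each other.

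Stability under constant inputs is known not to imply such convergence under periodic inputs [14], [15]. Our question is what remains of this failure when the network is fixed and its input, generated by another layer, becomes arbitrarily slow. We measure it by comparing two copies of the driven system, as in the auxiliary-system method [16] and in studies of neuronal reliability [17].

### Statement of Contributions

All results assume the stability hypothesis of HSR (Assumption 1) and bounded trajectories. They bound the long-run discrepancy between two responses to the same top-layer trajectory as $\epsilon\to0$.

| Bottom-up input is allowed | Bound for every network | Lower bound for some network |
|---|---|---|
| only into the top layer | $Ce^{-\alpha/\epsilon}$ | $e^{-1/\epsilon}$ |
| also into the second layer | $C\epsilon$ | $\epsilon^{1+\delta}$, for any given $\delta>0$ |

Our first contribution is the exponential upper bound (Theorems III.1 and IV.1). It allows any number of nodes to cross, touch or remain on their thresholds, and it does not require a stable top layer.

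Our second contribution shows that this bound has the right order (Theorem III.2). Hence, with several thresholds, the conclusion of Fenichel's theorem can fail even for a diagonally stable fast layer.

Our third contribution is the three-layer lower bound (Theorem IV.2). For the networks constructed there, no correction to the approximation of [2] achieves an error $o(\epsilon^{1+\delta})$, even if it uses the whole trajectory of the top layer. This leads to an exact description of the architectures that guarantee exponential accuracy (Corollary IV.3).

The lower bounds are worst-case statements: the examples have tuned weights and zero background input to the lower layers. For generic bilayer networks and small $\epsilon$, the discrepancy tends to zero (Proposition III.3). The bound $C\epsilon$ follows by standard arguments once stability is known to be uniform, and serves here as a tool.

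*Notation.* We write $|\cdot|$ for the maximum norm, $[u]_0^m=\min\{\max\{u,0\},m\}$ and $[u]_+=\max\{u,0\}$, both applied entrywise. The positive constants $C$ and $\alpha$ may change from line to line. They never depend on time or on the time constants.

## II. Problem Statement

Once the task-irrelevant nodes of [2] are silent, the remaining nodes obey
$$
\tau_i\dot x_i=-x_i+[W_{i,i-1}x_{i-1}+W_{i,i}x_i+W_{i,i+1}x_{i+1}+c_i]_0^{m_i},\qquad i=1,\dots,N. \tag{1}
$$
Here $x_i\in\mathbb R^{n_i}$, $W_{1,0}=0$ and $W_{N,N+1}=0$. The backgrounds $c_i$ are constant, and the saturations $m_i$ have entries in $(0,\infty]$. The matrix $W_{i,i+1}$ carries the bottom-up input to layer $i$. Put $\epsilon_i=\tau_{i+1}/\tau_i$ and $\epsilon=\max_i\epsilon_i\le1$.

For $i=N,\dots,2$, the reduced-order model (ROM) of layer $i$ is $\dot x=F_i(x,d)$, where
$$
F_i(x,d)=-x+[W_{i,i}x+W_{i,i+1}h_{i+1}(W_{i+1,i}x+c_{i+1})+d]_0^{m_i}.
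$$
The term containing $h_{i+1}$ is absent for $i=N$, and the maps $h_i$ are defined recursively by the following assumption.

**Assumption 1.** For each $i\ge2$ and all constant $d,c_{i+1},\dots,c_N$, the ROM of layer $i$ has a unique equilibrium $h_i(d)$, which is GES on the box $[0,m_i]$. The stability constants may depend on these inputs.

For $N\le3$ this is hypothesis (ii) of [2, Thm IV.3]. For larger $N$ we require that hypothesis for all values of the deeper backgrounds.

**Definition II.1 (Replica and discrepancy).** A *replica* of a solution $x$ of (1) is a function $x'$ with $x_1'=x_1$ that satisfies the equations of layers $2,\dots,N$. Their *discrepancy* is $\Delta(t)=|x(t)-x'(t)|$. The pair is *$R$-bounded* if $|c|,|x(t)|,|x'(t)|\le R$ for all $t\ge0$.

Boundedness is automatic when all saturations are finite. If $W_{1,2}=0$, a replica is simply another solution of (1) with the same top-layer trajectory. Our problem is to find the size of $\limsup_{t\to\infty}\Delta(t)$.

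We need three preliminary facts, proved in the appendices. By a *local form* of the activation $[u]_0^m$ we mean one of the functions
$$
0,\qquad u,\qquad m,\qquad \max\{u,0\},\qquad \min\{u,m\},
$$
where those involving $m$ are omitted if $m=\infty$.

**Lemma II.2 (Stability is uniform).** *Under Assumption 1 there are $C,\lambda>0$, depending only on the weights and saturations, such that for every $i\ge2$:*

*(i) $F_i$ and $h_i$ are $C$-Lipschitz, and all solutions of $\dot x=F_i(x,d)$ in $\mathbb R^{n_i}$ satisfy*
$$
|x(t)-h_i(d)|\le Ce^{-\lambda t}|x(0)-h_i(d)|. \tag{2}
$$

*(ii) If $W_{i,i+1}=0$ and $\phi$ assigns a local form to each node of layer $i$, then $\dot x=-x+\phi(W_{i,i}x+d)+b$ has a unique equilibrium for all constant $d,b$. It is $C$-Lipschitz in $(d,b)$ and satisfies the same estimate (2).*

**Lemma II.3 (Perturbed and slowly driven dynamics).** *Let $F(x,d)$ and $h(d)$ be globally Lipschitz, and suppose that all solutions of $\dot x=F(x,d)$ satisfy (2) for all constant $d$. After changing $C$ and $\lambda$, every solution of $\dot x=F(x,d(t))+f(t)$, with $d$ locally Lipschitz and $f$ continuous, satisfies*
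$$
|e(t)|\le Ce^{-\lambda t}|e(0)|+C\int_0^te^{-\lambda(t-s)}\big(|f(s)|+|\dot d(s)|\big)\,ds,\qquad e=x-h(d).
$$

From now on $\lambda$ is small enough to serve in both lemmas.

**Lemma II.4 (First-order accuracy).** *Let Assumption 1 hold and let $\epsilon$ be sufficiently small. If layers $2,\dots,N$ are driven by a signal with $|\dot x_1|\le V$, the tracking errors $e_i=x_i-h_i(W_{i,i-1}x_{i-1}+c_i)$ satisfy*
$$
|e_i(t)|\le C\Big(\tau_iV+e^{-\lambda t/(2\tau_2)}\max_j|e_j(0)|\Big). \tag{3}
$$
*Consequently, with $C$ depending also on $R$, every $R$-bounded pair satisfies*
$$
\Delta(t)\le C\big(\epsilon+e^{-\lambda t/(2\tau_2)}\big). \tag{4}
$$

## III. Reliability in Bilayer Networks

To prepare for the multilayer case, we let the upper group of nodes have several time constants. Measuring time in units of the lower time constant, consider
$$
\begin{aligned}
\dot y&=\epsilon\Theta\big(-y+[W_{yy}y+W_{yx}x+c_y]_0^{m_y}\big),\\
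\dot x&=-x+[Wx+W_{xy}y+c_x]_0^{m_x},
\end{aligned}\tag{5}
$$
where $\Theta$ is diagonal with entries in $(0,1]$.

**Theorem III.1 (Exponential reliability with two timescales).** *Suppose that $\dot x=-x+[Wx+d]_0^{m_x}$ is GES towards a unique equilibrium for every constant $d$. For each $R$ there are $C,\alpha>0$, depending only on $R$, the weights and the saturations, with the following property.*

*Let $|c_x|,|c_y|\le R$ and $0\le\ell\le1/\epsilon$. Let $(y,x)$ solve (5) on $[-\ell,0]$, and let $x'$ solve its second equation with the same $y$. If $y$, $x$ and $x'$ are bounded by $R$, then*
$$
|x(0)-x'(0)|\le Ce^{-\alpha\ell}.
$$

For a bilayer network this gives $\limsup_{t\to\infty}\Delta(t)\le Ce^{-\alpha/\epsilon}$.

The difficulty is that $x-x'$ may grow for a long time while nodes switch near their thresholds. We compare both responses with a slow solution of an affine system. Either this solution approximates both to exponential accuracy, or some node stays on one side of its threshold for a long time, and that threshold can be removed.

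*Proof.* Let $u_j$ be the input of node $j$, that is, the argument of its activation along $(y,x)$. For a lower node, let $u_j'$ be its input along $(y,x')$. A *pattern* $\phi$ assigns a local form to every node of (5). It is *valid* on an interval if $\phi_j$ agrees with the true activation at $u_j(t)$, and at $u_j'(t)$, throughout that interval. A node is *unresolved* if its local form is not affine. We prove the following by induction on $k\ge0$.

*Claim $(k)$. There is $\alpha_k>0$ such that, if a pattern with at most $k$ unresolved nodes is valid on $[-\ell,0]$, $\ell\ge1/\alpha_k$ and $\epsilon\ell\le\alpha_k$, then $|x(0)-x'(0)|\le e^{-\alpha_k\ell}$.*

Assume Claim $(k-1)$ if $k\ge1$, and suppose that Claim $(k)$ fails. Then there is a sequence of counterexamples along which
$$
\ell\to\infty,\qquad \epsilon\ell\to0,\qquad |x(0)-x'(0)|\ge e^{-o(\ell)}. \tag{6}
$$
We pass to subsequences freely, and may take the pattern to be fixed. Let $U$ be its set of unresolved nodes. For $j\in U$ write
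$$
\phi_j(u)=u+\chi_j(u-\theta_j),
$$
where $\theta_j$ is the threshold of the local form and $\chi_j(s)$ is either $[-s]_+$ or $-[s]_+$. For $j\notin U$ put $\chi_j=0$.

*Step 1: a slow reference solution.* Dropping the terms $\chi_j$ turns (5) into an affine system. With $\hat y=(y,1)$, it reads
$$
\dot{\hat y}=\epsilon(A_1\hat y+A_2x),\qquad \dot x=A_3\hat y+A_4x.
$$
The four matrices are bounded along the sequence. Moreover $A_4=-I+\Sigma W$ for a fixed diagonal $0$–$1$ matrix $\Sigma$, so $A_4$ is Hurwitz by Lemma II.2(ii). For small $\epsilon$, the contraction principle gives a bounded solution $P$ of
$$
A_3+A_4P=\epsilon P(A_1+A_2P).
$$
The subspace $x=P\hat y$ is then invariant; this is the usual slow subspace [18]. Let $(\bar y,\bar x)$ be the solution in this subspace with $\bar y(0)=y(0)$. It is bounded on $[-\ell,0]$, because $\epsilon\ell\to0$.

Let $\bar u_j$ be the inputs along this solution, and define
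$$
q(t)=(\bar u_j(t)-\theta_j)_{j\in U},\qquad \rho=\max_{[-\ell,0]}|q|,
$$
with $\rho=0$ if $U$ is empty. By the Cayley–Hamilton theorem, the components of $s\mapsto q(\ell s)$ solve a monic linear differential equation of order $\dim y+1$ whose other coefficients are $O(\epsilon\ell)$. Its fundamental solutions converge in $C^1[-1,0]$ to the monomials $s^j/j!$. Hence, along a subsequence, either $\rho=0$ or
$$
q(\ell s)/\rho\to Q(s)\quad\text{in }C^1[-1,0], \tag{7}
$$
where $Q$ is a nonzero vector polynomial. In both cases $|\dot q|\le C\rho/\ell$.

*Step 2: deviation from the reference.* Put $\eta=y-\bar y$, $\xi=x-\bar x$ and $\xi'=x'-\bar x$. Both $\xi$ and $\xi'$ satisfy
$$
\dot\xi=A_4\xi+\chi(q+W\xi)+O(|\eta|), \tag{8}
$$
where only the unresolved lower nodes contribute to $\chi$.

Without its last term and with $q$ constant, (8) is a system of the kind in Lemma II.2(ii), with $d$ and $b$ affine in $q$. Its equilibrium $g(q)$ is therefore Lipschitz and uniformly GES. By uniqueness, $g$ is positively homogeneous.

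Let $E=|\xi-g(q)|+|\xi'-g(q)|$. Apply Lemma II.3 forward from $-\ell$, and integrate the equation of $\eta$ backward from $\eta(0)=0$. This gives
$$
\begin{aligned}
E(t)&\le Ce^{-\lambda(t+\ell)}+C\rho/\ell+C\int_{-\ell}^te^{-\lambda(t-s)}|\eta(s)|\,ds,\\
|\eta(t)|&\le C\epsilon\int_t^0\big(|\eta(s)|+E(s)+\rho\big)\,ds.
\end{aligned}
$$
Define the decreasing weight
$$
\omega(t)=e^{-\lambda(t+\ell)/2}+(1/\ell+\epsilon\ell)\rho,
$$
and let $M_E=\max E/\omega$ and $M_\eta=\max|\eta|/\omega$. The two inequalities yield
$$
M_E\le C(1+M_\eta),\qquad M_\eta\le C\epsilon\ell(M_E+M_\eta)+C.
$$
Since $\epsilon\ell\to0$, we conclude that
$$
E(t)+|\eta(t)|\le C\omega(t)\quad\text{on }[-\ell,0]. \tag{9}
$$

If $\rho\le e^{-\lambda\ell/8}$ along a subsequence, then $|x(0)-x'(0)|\le E(0)\le Ce^{-\lambda\ell/8}$, contradicting (6). This settles $k=0$. For $k\ge1$ we may assume $\rho>e^{-\lambda\ell/8}$.

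*Step 3: removal of one threshold.* Now (9) gives $E+|\eta|=o(\rho)$ uniformly on $[-\ell/2,0]$. Let $w_j$ be the vector of weights from the lower layer into node $j$, and set
$$
\Psi_j(q)=q_j+w_j^Tg(q),\qquad j\in U.
$$
By (7), uniformly for $s\in[-1/2,0]$,
$$
\big(u_j(\ell s)-\theta_j\big)/\rho\to\Psi_j(Q(s)). \tag{10}
$$
The same limit holds for $u_j'$.

The map $\Psi$ is continuous and positively homogeneous, and it vanishes only at the origin. Indeed, if $\Psi(q)=0$, all the terms $\chi_j$ vanish in the equilibrium equation for $g(q)$. Then $A_4g(q)=0$, so $g(q)=0$ and $q=0$.

As $s\uparrow0$, we have $Q(s)=|s|^p(Q_0+o(1))$ for some integer $p\ge0$ and some $Q_0\ne0$. Choose $j$ with $\Psi_j(Q_0)\ne0$. Then $\Psi_j(Q(s))$ has a fixed nonzero sign on some interval $[-s_0,0)$, where $0<s_0\le1/2$.

Let $L$ be the induced norm of $W$, and put $\vartheta=\alpha_{k-1}/(2L+2\alpha_{k-1})$. By (10), far enough along the sequence, the input of node $j$ stays on one side of $\theta_j$ throughout $[-s_0\ell,-\vartheta s_0\ell]$. The side is the same for both responses. A pattern with at most $k-1$ unresolved nodes is thus valid on this interval, and Claim $(k-1)$ applies to it.

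During the remaining time, $|x-x'|$ grows at exponential rate at most $L$. Therefore
$$
|x(0)-x'(0)|\le e^{L\vartheta s_0\ell}\,e^{-\alpha_{k-1}(1-\vartheta)s_0\ell}=e^{-\alpha_{k-1}s_0\ell/2}.
$$
This contradicts (6) and proves Claim $(k)$.

*Step 4: an initial pattern.* Return to the setting of the theorem, so that $\epsilon\le1/\ell$. By Lemma II.3, on $[-\ell/2,0]$ both $x$ and $x'$ are within $C(e^{-\lambda\ell/2}+\epsilon)$ of the equilibrium for the input $W_{xy}y(t)+c_x$. On $[-\gamma\ell,0]$, the signal $y$ varies by at most $C\gamma$.

Fix $\gamma>0$ sufficiently small. For all large $\ell$, the inputs of each node along both responses then lie, during $[-\gamma\ell,0]$, in a common interval containing at most one threshold. So some pattern is valid there. Claim $(n)$, with $n$ the total number of nodes, gives the result for large $\ell$. For bounded $\ell$ it follows by increasing $C$. ∎

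Removing thresholds one at a time is related in spirit to arguments that exclude Zeno behavior [19]. Here the switchings are not counted, and the estimates must be uniform in $\epsilon$.

The next result, proved in Section V, shows that the exponential term cannot be removed. A matrix $A$ is *diagonally stable* if $DA+A^TD\prec0$ for some positive diagonal $D$.

**Theorem III.2 (Recruitment need not be exact).** *There is a bilayer network satisfying Assumption 1, with $W_{1,2}=0$, $c_2=0$ and $W_{2,2}-I$ diagonally stable, that has the following property. For some $R$ and all sufficiently small $\epsilon$, there is an $R$-bounded pair with periodic top-layer trajectory such that*
$$
\Delta(t)\ge e^{-1/\epsilon}\quad\text{for all }t\ge0.
$$

By (3), both solutions eventually stay within $O(\epsilon)$ of the graph of the equilibrium map. Yet no map $H_\epsilon$ satisfies $x_2(t)-H_\epsilon(x_1(t))\to0$ along both. Thus no slow manifold attracts a fixed neighborhood of that graph.

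This obstruction is exceptional in bilayer networks, as the following result shows. Its proof is in Appendix B.

**Proposition III.3 (Exact recruitment in generic bilayer networks).** *Let $N=2$ and let Assumption 1 hold. Let $\mathbf W$ be the weight matrix of the whole network, and suppose that $I-\Sigma\mathbf W$ is invertible for every diagonal $0$–$1$ matrix $\Sigma$. For every $c$ outside a finite union of hyperplanes and every $R$, there is $\epsilon^*>0$ such that $\Delta(t)\to0$ exponentially for all $R$-bounded pairs whenever $\epsilon<\epsilon^*$.*

The threshold $\epsilon^*$ here depends on $c$. In contrast, Theorem III.1 is uniform over bounded sets of backgrounds.

## IV. Reliability in Multilayer Networks

Depth alone does not destroy exponential accuracy.

**Theorem IV.1 (Exponential reliability at any depth).** *Let Assumption 1 hold, and suppose that $W_{i,i+1}=0$ for all $i\ge2$. The matrix $W_{1,2}$ is arbitrary. For each $R$ there are $C,\alpha>0$ such that every $R$-bounded pair satisfies*
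$$
\Delta(t)\le C\exp\big(-\alpha\min\{t/\tau_2,\,1/\epsilon\}\big),\qquad t\ge0. \tag{11}
$$

*Proof.* Put $\ell_*(t)=\min\{t/\tau_2,1/\epsilon\}$. We show by induction on $i$ that $|x_i(t)-x_i'(t)|\le Ce^{-\alpha_i\ell_*(t)}$ for some $\alpha_i>0$. This is trivial for $i=1$.

For $i\ge2$, layers $1,\dots,i$ form a system (5) with $y=(x_1,\dots,x_{i-1})$ and ratio $\epsilon_{i-1}$. Fix $t$ and let $\ell=\vartheta\ell_*(t)$, with $\vartheta\le1/2$ to be chosen. The interval $[t-\ell\tau_i,t]$ lies in $[t/2,t]$.

On this interval, let $x_i''$ be the response of layer $i$ to $x_{i-1}$ that starts from $x_i'(t-\ell\tau_i)$. It is bounded uniformly in the time constants by Lemma II.3. Theorem III.1 gives
$$
|x_i(t)-x_i''(t)|\le Ce^{-\alpha\ell}.
$$
With $L$ the induced norm of $W_{i,i}$, Gronwall's inequality and the induction hypothesis give
$$
|x_i''(t)-x_i'(t)|\le Ce^{L\ell}e^{-\alpha_{i-1}\ell_*(t)/2}.
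$$
Choosing $\vartheta>0$ with $L\vartheta\le\alpha_{i-1}/4$ completes the induction. ∎

One might expect the restriction on $W_{i,i+1}$ to be an artifact of this proof, since smooth systems need no such restriction. In fact, without it almost nothing beyond (4) survives.

**Theorem IV.2 (Loss of reliability with three layers).** *For every $\delta\in(0,1]$ there is a three-layer network satisfying Assumption 1, with layer sizes $2$, $11$ and $10$, $W_{1,2}=0$ and $c_2=c_3=0$, that has the following property. For some $R$ and all sufficiently small $\epsilon_1=\epsilon_2=\epsilon$, there is an $R$-bounded pair with periodic top-layer trajectory such that*
$$
\limsup_{t\to\infty}\Delta(t)\ge\epsilon^{1+\delta}.
$$
*The weights and backgrounds do not depend on $\epsilon$.*

The proof is in Section V. Any prediction of the lower layers from $\epsilon$ and the whole top-layer trajectory is the same for both solutions. It therefore has asymptotic error at least $\epsilon^{1+\delta}/2$ for one of them.

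**Corollary IV.3 (Architectures with exponential reliability).** *Fix $N\ge2$ and $B\subseteq\{1,\dots,N-1\}$. Consider all networks satisfying Assumption 1 with $W_{i,i+1}=0$ for $i\notin B$. The conclusion of Theorem IV.1 holds for all of them if and only if $B\subseteq\{1\}$.*

Sufficiency is Theorem IV.1. Necessity is proved at the end of Section V.

**Remark IV.4 (The role of the third layer).** A threshold crossing excites a decaying oscillation in the layer below. The oscillation switches nodes on and off, and can thereby amplify a small difference $v$ until it meets the decaying envelope. The result is roughly $v^{\theta}$, with $\theta<1$.

In a bilayer network this happens a bounded number of times before the difference decays again for a time of order $\tau_1$, so an exponentially small difference stays exponentially small. With three layers, each oscillation of the middle layer triggers such an event in the bottom layer, and bottom-up feedback stores the result. Iterating $v\mapsto v^\theta$ reaches polynomial size after $O(\ln(1/\epsilon))$ rounds. This transfer of errors from fast to slow scales resembles the mechanism proposed by Lorenz for turbulent flows [20].

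## V. Case Study: Networks That Attain the Bounds

We build both examples from two circuits. All their nodes have zero background and no saturation. In the first two subsections, time is measured in units of the layer containing the circuit.

### A. A Three-Phase Pump

The pump has four nodes, starts at rest, and receives a scalar drive $D$ with $|D|\le3$. Its dynamics are
$$
\dot g=-g+[D]_+,\qquad \dot b=-b/2+g,\qquad \dot r=(-1/2+\mathrm i)r+g,
$$
where $r$ is complex. Note that $|r|\le b$.

The four firing rates are $g$, $b$, $3b+\operatorname{Re}r$ and $3b+\operatorname{Im}r$. The input of $b$ is $b/2+g$. The inputs of the last two nodes are $3(b/2+g)$ plus the real and imaginary parts, respectively, of $(1/2+\mathrm i)r+g$. These three inputs are linear in the rates, and they are nonnegative because $|1/2+\mathrm i|<3/2$. So the equations above are realized by a linear-threshold network.

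Set $D=0$ before the initial time. For $\beta\in\{1,\,1/2,\,1/2-\mathrm i\}$ define
$$
z_\beta(t)=\beta^2\int_0^\infty e^{-\beta s}[D(t-s)]_+\,ds.
$$
These signals are linear in the rates: $z_1=g$, $z_{1/2}=(g+b/2)/4$, and $z_\beta=\beta^2(g+(1-\beta)r)$ for $\beta=1/2-\mathrm i$. The outputs of the pump are
$$
p_j=\operatorname{Re}\big(e^{-2\pi\mathrm ij/3}z_{1/2-\mathrm i}\big)-\tfrac34z_{1/2}-\tfrac15e^{2\pi}z_1,\qquad j\in\mathbb Z/3\mathbb Z.
$$

We say that $D$ has a *crossing* at time $0$, with slope $a$ and width $T$, if the pump started before $-2T$ and
$$
a\ge T^{-3},\qquad |D(t)+at|\le\frac{at^2}{4T}\quad\text{for }|t|\le2T. \tag{12}
$$
Let $t_n=2\pi n/3$. We call $I_n=[t_n-\pi/3,\,t_n+\pi/3]$ a *slot* and assign it to the index $j=n\bmod3$.

**Lemma V.1 (Output of the pump).** *At a crossing with $T$ sufficiently large:*

*(i) $p_j(t)\le-a(1+|t|)$ for $t\in[-T,0]$;*

*(ii) for $t\in[0,T]$, $p_j(t)<-ae^{-t/2}/50$ unless $t$ lies in a slot $I_n$ of $j$ with $n\ge6$;*

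*(iii) for $t\in[0,T]$, $p_j(t)>ae^{-t/2}/50$ if $t\in[t_n,t_n+1/5]$ for such a slot.*

*Proof.* On $[-2T,0]$ we have $a|t|/2\le D(t)\le3a|t|/2$. For $t\in[-T,0]$, earlier values of $D$ contribute $O(e^{-T/2})=o(a)$ to $z_\beta(t)$. Integration gives
$$
z_1(t)\ge a(1+|t|)/4,\qquad |z_{1/2-\mathrm i}(t)|\le8a(1+|t|).
$$
Since $z_{1/2}\ge0$ and $e^{2\pi}/5>100$, (i) follows.

By (12), $z_\beta(0)=a(1+O(1/T))$, and $D\le0$ on $[0,2T]$. On that interval,
$$
z_\beta(t)=z_\beta(0)e^{-\beta t}, \tag{13}
$$
and hence
$$
\frac{p_j(t)}{ae^{-t/2}}=\cos\Big(t-\frac{2\pi j}3\Big)-\frac34-\frac15e^{-(t-4\pi)/2}+O(1/T).
$$
Consider the right side without its error term. Outside the slots of $j$ it is at most $-1/4$. Before $I_6$ it is at most $1/4-e^{\pi/6}/5<-1/12$. On the intervals in (iii) it is at least $\cos(1/5)-19/20>0.03$. ∎

### B. A Switched Amplifier

The amplifier has six nodes. It receives the pump outputs and a scalar seed $v$:
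$$
\dot{\hat\zeta}_j=-\hat\zeta_j+[p_j]_+,\qquad
\dot\zeta_j=-\zeta_j+[p_j+K(w_{j-1}-w_{j+1})+v]_+,
$$
where $w=\zeta-\hat\zeta$. Subtracting gives
$$
\dot w_j=-w_j+\sigma_j(t)\big(K(w_{j-1}-w_{j+1})+v\big). \tag{14}
$$
Here $\sigma_j(t)\in[0,1]$ is a secant slope of the rectifier. Whenever $2K|w|+|v|<|p_j|$, we may take $\sigma_j=1$ if $p_j>0$ and $\sigma_j=0$ if $p_j<0$.

If $v\equiv0$, then $w\equiv0$ is a solution. The recurrent weights are skew-symmetric, so the circuit is stable under constant inputs. It amplifies when its nodes are activated one at a time, an instance of instability caused by switching [21]. Put
$$
\mu=\frac3{2\pi}\ln\frac K{10}-1,
$$
and always take $K$ large enough that $\mu\ge1$.

**Lemma V.2 (Amplification after a crossing).** *Fix $K$ and consider a crossing with $T$ sufficiently large. Suppose that $v\ge0$, $\dot v\ge-v$, and*
$$
6K|w(-T)|\le aT,\qquad v\le a/3\ \text{ on }[-T,0]. \tag{15}
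$$
*Let $14\le t\le T/(8K)$. With constants depending only on $K$:*

*(i) If*
$$
2K|w(s)|+v(s)\le ae^{-s/2}/50 \tag{16}
$$
*for all $s\in[0,t]$, then $|w(t)|\ge\alpha e^{\mu(t-s)}v(s)-Ce^{-3T/4}$ for all $s\in[0,t-14]$.*

*(ii) If $v(0)\ge e^{-T/2}$, then, whether or not (16) holds,*
$$
Z(t):=\max_{[0,t]}v+\int_0^t[\mathbf 1^Tw]_+\,ds\ \ge\ \alpha\min\big\{e^{\mu t}v(0),\,ae^{-t/2}\big\}.
$$

*Proof.* The amplifier is first reset. For $s\in[-T,0]$, as long as $\sigma=0$ we have
$$
2K|w(s)|+v(s)\le\tfrac13aTe^{-(s+T)}+\tfrac13a\le\tfrac23a(1+|s|).
$$
Lemma V.1(i) and continuity therefore give $\sigma=0$ on all of $[-T,0]$. Also $aT\le4$, by (12) and $|D|\le3$. Hence $|w(0)|\le Ce^{-T}$.

Treat $\sigma$ as a given function, so that (14) is linear. Write $w=w^0+w^1$, where $w^0$ is the unforced solution with initial value $w(0)$, and $w^1(0)=0$. Then
$$
|w^0(s)|\le e^{2Ks}|w(0)|\le Ce^{-3T/4}\quad\text{on }[0,t].
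$$

*(i)* While (16) holds, Lemma V.1 shows that $\sigma=0$ before $I_6$. In the slot $I_n$ with $n\ge6$, only $\sigma_{n\bmod3}$ can be nonzero, and it equals one on $[t_n,t_n+1/5]$.

Let $X_n$ be the value of $e^sw^1_{n\bmod3}(s)$ at the end of $I_n$, so that $X_n=0$ for $n\le5$. During $I_n$, with $j=n\bmod3$,
$$
\frac d{ds}\big(e^sw_j^1\big)=\sigma_j\big(K(X_{n-1}-X_{n-2})+e^sv\big),
$$
and the other two components of $e^sw^1$ are constant. The function $e^sv(s)$ is nondecreasing. So if $X_{n-1}\ge2X_{n-2}\ge0$ and $X_{n-3}\ge0$, the derivative above is nonnegative and
$$
X_n\ge\frac K{10}X_{n-1}+\frac15e^{t_n}v(t_n)\ge2X_{n-1}.
$$
By induction this holds for every completed slot. All components of $e^sw^1$ are nonnegative and nondecreasing for as long as (16) holds.

Given $s$, take the first $n\ge6$ with $t_n\ge s$. Its slot ends before $s+14$, and $X_n\ge e^sv(s)/5$. At least $3(t-s-14)/(2\pi)-1$ further slots are completed by time $t$. Each contributes a factor of at least $K/10$. Thus $|w^1(t)|\ge\alpha e^{\mu(t-s)}v(s)$, which proves (i).

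*(ii)* Let $t^*\in[0,t]$ be maximal such that (16) holds on $[0,t^*)$. On $[0,t^*]$ we have $w^1\ge0$, so $|w|\le[\mathbf 1^Tw]_+ +4|w^0|$. Variation of constants in (14) gives
$$
|w(t^*)|+v(t^*)\le C\big(Z(t)+e^{-3T/4}\big).
$$
If $t^*<t$, the left side is at least $\alpha ae^{-t/2}$. If $t^*=t$, it is at least $\alpha e^{\mu t}v(0)-Ce^{-3T/4}$, by (i). For large $T$, both $ae^{-t/2}$ and $e^{\mu t}v(0)$ are at least $e^{-T/2}$. The terms in $e^{-3T/4}$ can therefore be absorbed. ∎

### C. The Top Layer and the Stability Hypothesis

For $\Omega>0$, let
$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad W_{1,1}=I+\Omega J,\quad W_{1,2}=0,\quad c_1=-\Omega(\Omega+1)J\mathbf 1,\quad m_1=2(\Omega+1)\mathbf 1.
$$
All trajectories of this layer are bounded. One of them is
$$
x_1(t)=(\Omega+1)\mathbf 1+\tfrac1{\sqrt2}\big(\cos(\Omega t/\tau_1+\pi/4),\ \sin(\Omega t/\tau_1+\pi/4)\big),
$$
which stays in the linear range. The difference of its two rates drives a pump in layer 2.

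In the time units of layer 2, this drive is $D(s)=-\sin(\Omega\epsilon s)$. For small $\epsilon$, it has a crossing at each positive multiple of its period $2\pi/(\Omega\epsilon)$, with
$$
a=\Omega\epsilon,\qquad T=1/(2\Omega\epsilon). \tag{17}
$$

To verify Assumption 1 we use the following result [5], [6, Thm IV.6]: *if $W-I$ is diagonally stable, then $\dot x=-x+[Wx+d]_0^m$ has a unique GES equilibrium for every $d$.*

If $W$ is block triangular and its diagonal blocks $B$ satisfy $B+B^T\prec2I$, then $W-I$ is diagonally stable, as one sees by scaling the blocks geometrically. Diagonal stability persists under small perturbations. Our circuits have this triangular form. Their diagonal blocks are $0$, $1/2$, $I/2+J$ and a skew-symmetric $3\times3$ matrix.

### D. The Bilayer Network

*Proof of Theorem III.2.* Take $\Omega=1$, fix $K$ with $\mu\ge1$, and let $\gamma=1/(500K)$. Layer 2 consists of a pump, an amplifier, and two nodes that supply the seed:
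$$
\dot f=-f+[\kappa\mathbf 1^Tw]_+,\qquad \dot v=-v+[(1-\gamma)v+f]_+=-\gamma v+f.
$$
For $\kappa=0$, the matrix $W_{2,2}$ has the triangular form above, with additional blocks $0$ and $1-\gamma$. Fix $\kappa>0$ so small that $W_{2,2}-I$ remains diagonally stable.

The first solution starts with layer 2 at rest, and has $w\equiv0$ and $v\equiv0$. The second differs initially only in that $v(0)=1$. Both are bounded uniformly in small $\epsilon$ by (3). Their pumps and their nodes $\hat\zeta$ coincide. Hence $\Delta\ge\max\{|w|,v\}$, where $w$ and $v$ now refer to the second solution.

By (17), $a=\epsilon$, $T=1/(2\epsilon)$, and the period is $P=4\pi T$. Put $t=T/(8K)$, so that $\gamma(P+T)\le t/4$. We claim that $v\ge e^{-2t}$ at every crossing. This holds at the first one, because $\dot v\ge-\gamma v$.

Suppose that it holds at some crossing, and translate that crossing to time $0$. If $v\ge\epsilon^2$ somewhere in $[-T,0]$, then $v(P)\ge\epsilon^2e^{-t/4}\ge e^{-2t}$.

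Otherwise (15) holds, because $|w(-T)|=O(\epsilon)$ by (4), while $aT=1/2$. Lemma V.2(ii) then gives $Z(t)\ge\alpha e^{-t}$. Integrating the equations of $f$ and $v$ yields
$$
v(P)\ge\alpha e^{-\gamma P}Z(t)\ge\alpha e^{-5t/4}\ge e^{-2t}
$$
for small $\epsilon$. This proves the claim. It follows that $v\ge e^{-3t}\ge e^{-1/\epsilon}$ at all times. ∎

### E. The Three-Layer Network

*Proof of Theorem IV.2.* Take $\Omega=60$, and choose $K$ so large that
$$
\ln(2\mu)\ge5\pi/\delta. \tag{18}
$$
In particular, $\mu\ge10/\delta$.

Layers 2 and 3 each contain a pump and an amplifier, with deviations $w^{(2)}$ and $w^{(3)}$. The pump in layer 3 is driven by the signal $\operatorname{Re}z_{1/2-\mathrm i}$ of the pump in layer 2, which is bounded by $5/2$. Both amplifiers receive the same seed from one further node of layer 2:
$$
\tau_2\dot v=-v+[\kappa\mathbf 1^Tw^{(3)}]_+. \tag{19}
$$
This node is the only recipient of bottom-up input.

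Both $W_{2,2}-I$ and $W_{3,3}-I$ are diagonally stable. Let $h$ be the equilibrium map of layer 2 in isolation. By Lemma II.2, $h$ and $h_3$ are Lipschitz. For small $\kappa$, the map
$$
x\mapsto h\big(W_{2,3}h_3(W_{3,2}x+c_3)+d\big)
$$
is thus a contraction for all $d$ and $c_3$. So the ROM of layer 2 has a unique equilibrium $x^*$. The ROM differs from the isolated layer with equilibrium $x^*$ by a term bounded by $C\kappa|x-x^*|$. Lemma II.3 and Gronwall's inequality give GES for small $\kappa$, uniformly in the inputs. Fix such a $\kappa>0$. Assumption 1 then holds.

As before, the first solution starts with the lower layers at rest, and the second differs initially only in that $v(0)=1$. Both are uniformly bounded by (3). With $w^{(2)}$, $w^{(3)}$ and $v$ referring to the second solution, $\Delta\ge\max\{|w^{(2)}|,v\}$.

The inputs that layer 3 receives in the two solutions differ only through $v$. So (3), applied to both, gives
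$$
|w^{(3)}|\le C(\epsilon^2+v) \tag{20}
$$
after the first period of the top layer.

Put $\Lambda=\ln(1/\epsilon)$. Let $s$ denote time in units of $\tau_2$, measured from the start of the current period. Each period has length $\pi/(30\epsilon)$.

*Step 1: in every period, $v(s)\ge\epsilon^5$ for some $s\in[0,\delta\Lambda/2]$.*

This holds in the first period. Suppose that it holds in one period and fails in the next. Since $dv/ds\ge-v$ and $\pi/30<1/8$, in the latter period we have
$$
e^{-1/(8\epsilon)}\le v(s)<\epsilon^5,\qquad 0\le s\le\delta\Lambda/2. \tag{21}
$$

By (13), the drive of layer 3 is exactly a damped sinusoid on this interval. It crosses zero downward at times $s_k=\pi/2+o(1)+2\pi k$, $k\ge0$. At time $s_k+\varsigma$ it equals
$$
-A_ke^{-\varsigma/2}\sin\varsigma,\qquad A_k=60\epsilon(1+o(1))e^{-s_k/2}.
$$
Consider the indices $k$ with $s_{k+1}\le\delta\Lambda/2$. There are $\delta\Lambda/(4\pi)-O(1)$ of them, and we call each a *round*.

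We have $|e^{-\varsigma/2}\sin\varsigma-\varsigma|\le\varsigma^2$ for $|\varsigma|\le1/2$. So, in the time units of layer 3, each round starts with a crossing for which
$$
T=1/(4\epsilon),\qquad a=\epsilon A_k\ge\epsilon^{9/4}.
$$
Conditions (15) follow from (20) and (21). Also $v(s_k)\ge e^{-T/2}$, by (21).

Put $Y_k=-\ln v(s_k)$, so that $5\Lambda<Y_k\le1/(8\epsilon)$. Apply Lemma V.2(ii) with
$$
t=\min\{Y_k/\mu,\ T/(8K)\},
$$
which is at least $14$ for small $\epsilon$. Equation (19) gives
$$
v(s_{k+1})\ge\alpha\epsilon Z(t)\ge\alpha\epsilon\min\big\{e^{\mu t}v(s_k),\ \epsilon^{9/4}e^{-t/2}\big\}.
$$
If $t=Y_k/\mu$, the first entry of the minimum equals one. Otherwise it equals $e^{\mu/(32K\epsilon)}v(s_k)$. Taking logarithms, for small $\epsilon$,
$$
Y_{k+1}\le\max\Big\{Y_k-\frac\alpha\epsilon,\ \ 4\Lambda+\frac{Y_k}{2\mu}\Big\}.
$$

Thus in each round the number $Y_k-9\Lambda/2$ either decreases by at least $\alpha/\epsilon$ or shrinks by a factor of at least $2\mu$. This number stays between $\Lambda/2$ and $1/(8\epsilon)$. So the first alternative occurs $O(1)$ times, and the second at most $\Lambda/\ln(2\mu)$ times.

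By (18), there are at most $\delta\Lambda/(5\pi)+O(1)$ rounds. For small $\epsilon$ this contradicts the earlier count, and Step 1 follows.

*Step 2: near every crossing of the top-layer drive, $\Delta>\epsilon^{1+\delta}$ at some time.*

Now use the amplifier in layer 2, for which $a=60\epsilon$ and $T=1/(120\epsilon)$. Suppose that $\Delta\le\epsilon^{1+\delta}$ on $[-T,\delta\Lambda]$. Then (15) holds for small $\epsilon$. So does (16) on $[0,\delta\Lambda]$, since its right side is at least $\epsilon^{1+\delta/2}$ there.

Apply Lemma V.2(i) with $t=\delta\Lambda$ and the time $s$ from Step 1. Since $\mu\delta\ge10$,
$$
|w^{(2)}(\delta\Lambda)|\ge\alpha\epsilon^{5-\mu\delta/2}-Ce^{-3T/4}\ge\alpha/2.
$$
This contradicts the assumed bound on $\Delta$ and proves the theorem. ∎

*Proof of necessity in Corollary IV.3.* Let $i\in B$ with $i\ge2$. Place the two lower layers just constructed, for $\delta=1$, at positions $i$ and $i+1$. Let each of the layers $2,\dots,i-1$ consist of two relay nodes, with $W_{j,j-1}=I$ and no other input. Leave any layers below $i+1$ disconnected.

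Choose $\epsilon_i=\epsilon^{i-1}$ and let all other ratios equal $\epsilon$. Then $\tau_i/\tau_1=\tau_{i+1}/\tau_i=\epsilon^{i-1}$. On their periodic solution, the relays pass on the sinusoidal drive with a phase shift and amplitude $1+o(1)$. After a shift of time, the preceding proof applies with $\epsilon^{i-1}$ in place of $\epsilon$. It gives $\limsup_{t\to\infty}\Delta(t)\ge\epsilon^{2(i-1)}$, which contradicts (11). ∎

## VI. Conclusions and Future Work

Under the stability hypothesis of HSR and for bounded trajectories, the top layer determines the lower layers to exponential accuracy when none of them receives bottom-up input. The exponential order cannot be improved. Once the third layer may feed back into the second, the best exponent that holds for all networks is the first-order one. This distinction is invisible in the singular limit and absent from the smooth theory.

The results are asymptotic. The constants in the upper bounds come from compactness arguments. The examples use large, tuned weights, do not obey Dale's law, and need very small $\epsilon$. We therefore make no claim about the timescale ratios measured in cortex. It remains open whether Proposition III.3 extends to arbitrary depth, and whether the structural conditions of [2, Thm IV.4] rule out the behavior in Theorem IV.2.

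## Appendix A. Uniform Stability of Linear-Threshold Layers

For one switching surface, uniformity in the input is proved in [10, Lemma 3.2]. The argument below treats any number of thresholds.

*Proof of Lemma II.2.* Fix $i\ge2$, and let $\mathbf W$ be the weight matrix of layers $i,\dots,N$. Brackets denote their activations.

*Step 1: equilibria.* By back-substitution, Assumption 1 implies that $z=[\mathbf Wz+c]$ has a unique solution for every $c$. We claim that $I-D\mathbf W$ is invertible for every diagonal $D$ with entries in $[0,1]$.

Otherwise there is $k\ne0$ with $k=D\mathbf Wk$. Scale it so that $|(\mathbf Wk)_j|\le m_j$ for every node $j$. By the intermediate value theorem, applied to each coordinate, there is $p$ with $[p+\mathbf Wk]-[p]=D\mathbf Wk$. Then $[p]$ and $[p]+k$ are distinct equilibria for $c=p-\mathbf W[p]$, a contradiction.

By compactness, the inverses $(I-D\mathbf W)^{-1}$ are uniformly bounded. Let $\psi$ act entrywise by nondecreasing $1$-Lipschitz functions. Using secant slopes, as in [6, Prop. IV.2], the map $z\mapsto z-\psi(\mathbf Wz+d)$ satisfies a uniform lower Lipschitz bound. It is therefore injective and proper, and it is onto by invariance of domain. The zeros $z,z'$ corresponding to $(\psi,d)$ and $(\psi',d')$ satisfy
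$$
|z-z'|\le C\big(|d-d'|+|(\psi-\psi')(\mathbf Wz'+d')|\big). \tag{22}
$$
This proves all the existence, uniqueness and Lipschitz assertions.

*Step 2: a compact family of systems.* Let $\mathcal C_0$ consist of the maps
$$
\psi(u)=\big([p+ru]-[p]\big)/r,\qquad p\text{ arbitrary},\ r>0,
$$
and let $\mathcal C$ be its closure under locally uniform convergence. The set $\mathcal C$ is compact, and it is invariant under $\psi\mapsto\psi(s\,\cdot)/s$ for $s>0$.

For $\psi\in\mathcal C$, let $G_\psi$ be the vector field of the ROM of layer $i$ with activations $\psi$ and zero inputs. By Step 1, applied to the deeper layers, these fields are well defined, uniformly Lipschitz, zero at the origin, and continuous in $\psi$.

For $\psi\in\mathcal C_0$, the field $G_\psi$ is the original ROM for the inputs $p-\mathbf W[p]$, centered at its equilibrium and rescaled by $r$. It is GES on all of $\mathbb R^{n_i}$. To see this, note that the distance to the box decays at least like $e^{-t}$. Choose $T$ such that solutions in the box halve their distance to the equilibrium $x^*$ in time $T$. Comparison with the solution starting at the projection of $x(t)$ onto the box gives
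$$
|x(t+T)-x^*|\le\tfrac12|x(t)-x^*|+Ce^{-t}|x(0)-x^*|.
$$

Next, *every $\psi\in\mathcal C$ agrees on any given bounded set with a member of $\mathcal C_0$.* A component of a member of $\mathcal C_0$ has slope one on $(-p_j/r,(m_j-p_j)/r)$ and slope zero elsewhere. Along an approximating sequence, we may assume that these endpoints and $r$ converge in the extended reals. There are three cases.

- If $r$ has a positive finite limit, use that limit and replace infinite values of $p_j$ by large finite ones.
- If $r\to0$, each limiting interval has at most one finite endpoint. Take $r$ small and choose $p_j$ to place that endpoint correctly, or to give the required constant slope.
- If $r\to\infty$, the components with $m_j<\infty$ vanish, and are reproduced by taking $p_j$ very negative. The others have at most one finite endpoint and are reproduced with $r=1$.

*Step 3: stability of the family.* Given $\psi\in\mathcal C$, let $\psi^\infty=\lim_{s\to\infty}\psi(s\,\cdot)/s\in\mathcal C$. The field $G_{\psi^\infty}$ is positively homogeneous and agrees near the origin with a GES field. Hence it is GES.

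The difference $\psi-\psi^\infty$ is bounded, so $G_\psi-G_{\psi^\infty}$ is bounded by (22). By Lemma II.3, whose proof is independent of this one, every solution of $\dot w=G_\psi(w)$ is bounded. It is then also a solution for a member of $\mathcal C_0$, and so converges to zero.

For each $(\psi,w(0))$ with $|w(0)|=1$, there is therefore a time $t\ge1$ with $|w(t)|<1/2$. This is an open condition, so compactness bounds the required times uniformly. By scale invariance of $\mathcal C$, every solution halves its norm within a uniformly bounded time. Growth in between is uniformly bounded, and (2) follows.

For (ii), regard layer $i$ as the last layer. After centering at the equilibrium, each local form has slope one on an interval with at most one finite endpoint. The resulting map belongs to $\mathcal C$, as a limit with $r\to0$. ∎

## Appendix B. Additional Proofs

*Proof of Lemma II.3.* This is the freezing argument for slowly varying systems; compare [22, §9.6]. Choose $T$ such that the factor in (2) at time $T$ is at most $1/2$. On $[s,s+T]$, compare $x$ with the solution of the system frozen at $d(s)$ that starts from $x(s)$. Gronwall's inequality gives
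$$
|e(t)|\le C_0e^{-\lambda(t-s)}|e(s)|+C\int_s^t\big(|f|+|\dot d|\big),\qquad s\le t\le s+T,
$$
where $C_0$ is the constant in (2). Iteration over consecutive intervals proves the lemma. ∎

*Proof of Lemma II.4.* Put $e_{N+1}=0$. Layer $i$ obeys its ROM with input $W_{i,i-1}x_{i-1}+c_i$, up to an error bounded by $C|e_{i+1}|$. In particular, $\tau_i|\dot x_i|\le C(|e_i|+|e_{i+1}|)$ for $i\ge2$. Lemma II.3 gives
$$
|e_i(t)|\le Ce^{-\lambda t/\tau_i}|e_i(0)|+\frac C{\tau_i}\int_0^te^{-\lambda(t-s)/\tau_i}\big(|e_{i+1}|+\tau_i|\dot x_{i-1}|\big)\,ds.
$$
Here $\tau_i|\dot x_{i-1}|$ is at most $\tau_2V$ for $i=2$, and at most $C\epsilon_{i-1}(|e_{i-1}|+|e_i|)$ for $i\ge3$.

We may assume $V>0$. For $M>1$ define
$$
\omega_i(t)=M^i\tau_iV+M^{N-i}e^{-\lambda t/(2\tau_2)}\max_j|e_j(0)|.
$$
If $\epsilon\le M^{-2}$, each of $\omega_{i+1}$, $\epsilon_{i-1}\omega_{i-1}$ and $\epsilon_{i-1}\omega_i$ is at most $\omega_i/M$. Let $E$ be the maximum of $|e_i|/\omega_i$ over $i$ and over a finite time interval. Since $\tau_i\le\tau_2$, we obtain $E\le C+CE/M$, with $C$ independent of $M$ and of the interval. Taking $M\ge2C$ proves (3).

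For an $R$-bounded pair we may take $V=C/\tau_1$. Then (4) follows by induction from
$$
|x_i-x_i'|\le|e_i|+|e_i'|+C|x_{i-1}-x_{i-1}'|.
$$
∎

*Proof of Proposition III.3.* In each mode, the activations have the form $u\mapsto\Sigma u+s$. The equilibrium of the corresponding affine system has inputs $(I-\mathbf W\Sigma)^{-1}(c+\mathbf Ws)$. Exclude the finitely many hyperplanes of backgrounds $c$ for which one of these inputs equals a threshold.

Let $y$ solve the ROM of the top layer in units of $\tau_1$, and let $u(t)$ be the inputs of all nodes at the state $(y,h_2(W_{2,1}y+c_2))$. We claim that each $u_j$ equals a threshold $\theta$ only on a null set.

Otherwise this happens on a set $S$ of positive measure on which the mode is fixed. On $S$,
$$
\dot y=A(y-y^*),\qquad u_j-\theta=k^T(y-y^*)+\beta.
$$
Here $A$ is invertible, since $-A$ is a Schur complement in $I-\Sigma\mathbf W$, and $\beta\ne0$ by the choice of $c$. A locally Lipschitz function has zero derivative almost everywhere on its zero set. Repeated use of this fact gives $k^TA^n(y-y^*)=0$ almost everywhere on $S$ for all $n\ge1$. By the Cayley–Hamilton theorem, the same holds for $n=0$. This forces $\beta=0$, a contradiction.

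Fix $\vartheta>0$. By compactness there is $\eta>0$ such that, whenever $|y(0)|\le R$, the times in $[0,1]$ at which some input is within $\eta$ of a threshold have measure at most $\vartheta$. Divide $[0,1]$ into $M$ equal intervals, with $M$ so large that $u$ varies by at most $\eta/3$ on each. On at least $(1-\vartheta)M$ of them, all inputs stay at distance at least $2\eta/3$ from the thresholds.

Now take any window $[t,t+\tau_1]$ with $t\ge\tau_1$, and start $y$ from $x_1(t)$. By (3) and Gronwall's inequality, the inputs along both responses are within $O(\epsilon)$ of $u$. For small $\epsilon$, the responses therefore share one mode on each of the intervals just found. There their difference obeys a linear system that is Hurwitz by Lemma II.2(ii). Elsewhere it grows at rate at most $L/\tau_2$, where $L$ is the induced norm of $W_{2,2}$. Hence
$$
\Delta(t+\tau_1)\le C^M\exp\Big(-\frac{\lambda(1-\vartheta)-L\vartheta}{\epsilon}\Big)\Delta(t).
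$$
Choosing first $\vartheta$ and then $\epsilon$ small makes this factor less than $1/2$. ∎
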